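# The Generalized Split Common Fixed Point Problem in Finite-Dimensional Normed Spaces: Query Complexity and the Illumination Number

Claude

*Autonomous unpublished manuscript*

In Hilbert spaces, the generalized split common fixed point problem (GSCFPP) for nonexpansive operators reduces to a common fixed point problem. We ask what such a reduction costs for other norms, counting exact evaluations of the operators and assuming that a solution lies in the unit ball. In $\ell^p_d$ with $1<p<\infty$, we give a deterministic method that satisfies the first $n$ constraints to accuracy $\varepsilon$ with $n\cdot\mathrm{poly}(d,\log(2n/\varepsilon))$ evaluations. No such bound holds for $p=1$ or $p=\infty$. For norms that are uniformly convex of power type, we bound the cost from above by an illuminating cover of the unit sphere, and from below, for $\varepsilon<1/(2d)$, by the illumination number. For some such norms the split problem needs exponentially many evaluations, while the common fixed point problem needs only polynomially many.

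## 1. Introduction

Let $E_1,E_2$ be real normed spaces, let $A:E_1\to E_2$ be a bounded linear operator, and let $U_i:E_1\to E_1$ and $T_j:E_2\to E_2$ be nonexpansive. The GSCFPP asks for a point

$$x^*\in\bigcap_{i=1}^\infty \operatorname{Fix}(U_i),\qquad Ax^*\in\bigcap_{j=1}^\infty\operatorname{Fix}(T_j).\tag{1.1}$$

Its case $U_i=U$, $T_j=T$ is the two-set problem

$$x^*\in\operatorname{Fix}(U),\qquad Ax^*\in\operatorname{Fix}(T).\tag{1.2}$$

Censor and Segal [1] studied finite families in Euclidean spaces, and Wang and Xu [2] converted that problem into a common fixed point problem. Zhang [3] introduced (1.1) in Hilbert spaces and showed that, for a consistent problem, the operators

$$V_j=I-\gamma A^*(I-T_j)A,\qquad 0<\gamma\le 1/\|A\|^2,\tag{1.3}$$

are nonexpansive, with common fixed point set $A^{-1}(\bigcap_j\operatorname{Fix}(T_j))$. One evaluation of $V_j$ costs one evaluation of $T_j$.

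This argument depends on the inner product. For other norms, the value $Tx$ confines the fixed points to $\{w:\|Tx-w\|\le\|x-w\|\}$, a set which need not be convex. Banach space results such as those of Takahashi and Yao [4] use operator classes defined through the duality mapping instead of nonexpansive operators.

For a single contraction with no further constraint, polynomial query bounds are known. The Euclidean case is treated by the ellipsoid method [5]. Chen, Li, and Yannakakis [6] settled $\ell^\infty_d$, and Haslebacher, Lill, Schnider, and Weber [7] settled every $\ell^p_d$. These methods yield *some* approximate fixed point of a nonexpansive operator. Problem (1.2) requires one whose image lies in a second set.

We therefore ask: **for which norms is the GSCFPP only polynomially harder than the common fixed point problem?** For norms that are uniformly convex of power type, the answer depends on the illumination number of the unit ball.

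- If $m$ balls of radius $1-\theta$ cover each unit sphere, then $nm$ times a polynomial number of evaluations suffice, and $\theta$ enters only through $\log(1/\theta)$. A convex Lipschitz function can be minimized over the solutions in the unit ball at the same cost (Theorem 3.4).
- For every $d$-dimensional norm and $\varepsilon<1/(2d)$, problem (1.2) needs at least $\operatorname{Ill}(E_1)/(2d)-1$ evaluations (Theorem 3.5).

Our method accesses the operators by solving ordinary fixed point problems, so it is a substitute for (1.3). To our knowledge, the polynomial bound is new in $\ell^p_d$, $p\ne2$, even for finding a fixed point in a given half-space. We bound evaluations, not running time, and we have not optimized the degree of the polynomial.

## 2. Preliminaries

From now on all spaces are finite-dimensional. Methods are deterministic. They know the norms and $A$, and they learn about the nonlinear operators only through exact evaluations. The symbol $\mathrm{poly}$ denotes a polynomial with absolute degree and coefficients.

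We assume that $\|A\|\le1$ and that (1.1) has a solution in the closed unit ball. For $0<\varepsilon<1$, an *$(n,\varepsilon)$-solution* is a point $x$ with

$$\|x\|\le1+\varepsilon,\qquad \|x-U_ix\|\le\varepsilon,\qquad\|Ax-T_jAx\|\le\varepsilon\qquad(i,j\le n).$$

For (1.2) we speak of an *$\varepsilon$-solution*.

Let $q\ge2$ and $0<\kappa\le1$. A space $E$ is *$(q,\kappa)$-convex* if

$$\Big\|\frac{x+y}2\Big\|^q+\kappa^q\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2\qquad(x,y\in E).$$

Taking $q$th roots shows that this property persists when $q$ increases. Since $q\le 2^q$, it implies

$$\Big\|\frac{x+y}2\Big\|\le1-\Big(\frac{\kappa\|x-y\|}4\Big)^q\qquad(\|x\|,\|y\|\le1).\tag{2.1}$$

For $0<\theta<1$, an *$(m,\theta)$-cover* of $E$ is a set of at most $m$ points $e$ such that every unit vector is within $1-\theta$ of one of them. We may assume $\|e\|\le2$. Let $\operatorname{Ill}(E)$ be the least number of open balls of radius one that cover the unit sphere. This is the illumination number of the unit ball; see [8]. By compactness, $E$ has an $(\operatorname{Ill}(E),\theta)$-cover for some $\theta>0$.

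For a nonexpansive $T:E\to E$, put $\rho(x)=\|x-Tx\|$. For $s>0$, let $J_sx$ be the fixed point of the contraction $y\mapsto(sx+Ty)/(1+s)$. The resolvent $J_s$ is nonexpansive, fixes $\operatorname{Fix}(T)$, and satisfies

$$\rho(J_sx)=s\|x-J_sx\|\le\rho(x).\tag{2.2}$$

We claim no novelty for the four lemmas of this section.

**Lemma 2.1** (see [9]). *The space $\ell^p_d$ is $(p,1)$-convex for $2\le p<\infty$ and $(2,\sqrt{p-1})$-convex for $1<p\le2$.*

**Lemma 2.2** (a case of Greenberg's theorem [10]). *Let $P$ be a nonempty finite subset of a $d$-dimensional normed space $E$. There is $c\in E$ such that, for every $y\in E$, at least $|P|/(d+1)$ points $z\in P$ satisfy $\|z-c\|\le\|z-y\|$.*

*Proof.* Let $X_y$ be the compact set of points $c$ having this property for a given $y$. If $c\in\operatorname{conv}\{y_0,\dots,y_d\}$, then $\|z-c\|\le\max_i\|z-y_i\|$ for every $z$, so $c$ lies in some $X_{y_i}$. Carathéodory's theorem and the Knaster–Kuratowski–Mazurkiewicz theorem give $\bigcap_yX_y\neq\emptyset$. ∎

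With Lemma 2.2, the elimination argument of [6, 7] works for every norm.

**Lemma 2.3.** *Let $0<\alpha,\xi<1$. Let $\Phi$ be a contraction with coefficient $1-\alpha$ on a $d$-dimensional normed space, with fixed point $y^*$ of norm at most $8$. A point within $\xi$ of $y^*$ can be found with $O(d^2\log(2/(\alpha\xi)))$ evaluations.*

*Proof.* Put $\sigma=\alpha^2\xi/4$, and take a $\sigma$-net $P$ of the ball of radius $8$ with $|P|\le(1+16/\sigma)^d$. Evaluate $\Phi$ at the point $c$ of Lemma 2.2, delete all $z\in P$ with $\|z-c\|\le\|z-\Phi c\|$, and repeat. The net becomes empty within the stated number of steps.

When a net point within $\sigma$ of $y^*$ is deleted, we have $\|c-y^*\|\le2\sigma+(1-\alpha)\|c-y^*\|$, and hence $\|c-\Phi c\|\le4\sigma/\alpha$. The query with the smallest residual is therefore within $4\sigma/\alpha^2=\xi$ of $y^*$. ∎

**Lemma 2.4.** *Let $U_1,\dots,U_n$ be nonexpansive operators on a $(q,\kappa)$-convex space, with common fixed point $x^*$ and average $\bar U$. Let $0<\varepsilon<1$. If $\|x-x^*\|\le3$ and $\|x-\bar Ux\|\le\sigma:=(\kappa\varepsilon/13)^q/n$, then $\|x-U_ix\|\le\varepsilon$ for all $i$.*

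*Proof.* Assume $\ell=\|x-x^*\|>0$. For $i\ne j$, (2.1) gives

$$\ell-\sigma\le\|\bar Ux-x^*\|\le\ell-\frac{2\ell}n\Big(\frac{\kappa\|U_ix-U_jx\|}{4\ell}\Big)^q.$$

Thus $\|U_ix-U_jx\|\le12\varepsilon/13$, and $\|x-U_ix\|\le\sigma+12\varepsilon/13\le\varepsilon$. ∎

Suppose that $\|x^*\|\le1$. A point within $s=\sigma/4$ of the resolvent value $J_s0$ of $\bar U$ satisfies the hypotheses of Lemma 2.4. Hence, in every $d$-dimensional $(q,\kappa)$-convex space, the common fixed point problem for $n$ operators can be solved to accuracy $\varepsilon$ with

$$O\big(nd^2q\log(2n/(\kappa\varepsilon))\big)\tag{2.3}$$

evaluations.

## 3. Main Results

Our method repeatedly forms convex combinations of approximate fixed points. The classical estimates for such combinations (see [11]) replace a residual $t$ by a root of $t$, and repeating that loss would cost exponentially many evaluations. Applying the estimate to the resolvent makes the loss multiplicative.

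**Lemma 3.1.** *Let $E$ be $d$-dimensional and $(q,\kappa)$-convex, and let $T$ be nonexpansive with $Tw=w$. For $0<\eta<1$, put*

$$\Theta=\big(228d/(\kappa\eta)\big)^{q(d+1)}.$$

*If $t>0$ and $x\in\operatorname{conv}\{y:\|y-w\|\le6,\ \rho(y)\le t\}$, then $\|x-J_{\Theta t}x\|\le\eta$.*

*Proof.* Put $\sigma=(\kappa\eta/(228d))^q$. First let $x=(1-\lambda)a+\lambda b$, where $0\le\lambda\le1$ and $a,b$ lie within $6$ of $w$ and have residuals at most $t$. By (2.2), $S=J_{t/\sigma}$ moves $a$ and $b$ by at most $\sigma$.

Put $\ell=\|a-b\|$, $\ell'=\ell+2\sigma\le14$, and $\mu=(\lambda\ell+\sigma)/\ell'$. Since $S$ is nonexpansive, we can write

$$Sx-a=\mu\ell'u,\qquad b-Sx=(1-\mu)\ell'v,\qquad\|u\|,\|v\|\le1.$$

By (2.1),

$$1-\frac{2\sigma}{\ell'}=\|\mu u+(1-\mu)v\|\le1-2\min\{\mu,1-\mu\}\Big(\frac{\kappa\|u-v\|}4\Big)^q.$$

Therefore

$$\|Sx-a-\mu(b-a)\|=\mu(1-\mu)\ell'\|u-v\|\le56\sigma^{1/q}/\kappa.$$

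As $|\mu-\lambda|\ell\le\sigma$, we get $\|Sx-x\|\le57\sigma^{1/q}/\kappa=\eta/(4d)$. Moreover, $\|Sx-w\|\le6$ and $\rho(Sx)\le t/\sigma$.

A general $x$ is a convex combination of $d+1$ points of the given set. Adding these points one at a time, we obtain $x'$ with $\|x-x'\|\le\eta/4$ and $\rho(x')\le t\sigma^{-d}$. Since $\Theta=\sigma^{-d-1}$,

$$\|x-J_{\Theta t}x\|\le2\|x-x'\|+\frac{\rho(x')}{\Theta t}\le\frac\eta2+\sigma\le\eta.\qquad∎$$

The next lemma is a variant of optimization by membership tests, which goes back to Yudin and Nemirovski; see [12, Section 4.3] and [13]. Our tests do not describe a single convex set, so we average the gauges of a nested family.

**Lemma 3.2.** *Let $(L,|\cdot|)$ be Euclidean with $1\le\dim L\le d$, let $R\ge14$ be an integer, and put $K=112d^2R^3$. Let $Z_0\subset\dots\subset Z_K$ be convex subsets of $L$ containing the unit ball. Suppose that a test of pairs $(j,y)$, $0\le j<K$, accepts whenever $y\in Z_j$, and accepts only if $\operatorname{dist}(y,Z_{j+1})\le1/K$.*

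*There is a procedure making $\mathrm{poly}(d,R)$ tests with the following property: if $Z_0$ contains a point of norm $R$, then one of its tests is accepted at a point $y$ with $|y|\ge R/(14d)$.*

*Proof.* Put $\tau=1/R$, $\nu=1/K$, and $\beta=\tau^2/(2d)$, so that $14\nu=\beta^2/(2\tau)$. Let $G_j$ be the gauge of $Z_j$, and let $G=K^{-1}\sum_{j<K}G_j$. These functions are convex and $1$-Lipschitz.

For $|y|\le3$, let $s_j(y)$ be the first $s\in\{\nu,2\nu,\dots\}$ for which $(j,y/s)$ is accepted. Then

$$s_j(y)\le G_j(y)+\nu\le4,\qquad G_{j+1}(y)\le(1+\nu)s_j(y)\le s_j(y)+4\nu.$$

The averages of $G_j(y)$ and of $G_{j+1}(y)$ over $j<K$ differ by at most $3\nu$. Hence $\widehat G=K^{-1}\sum_{j<K}s_j$ satisfies $|\widehat G-G|\le7\nu$. Each value of $\widehat G$ costs at most $4K^2$ tests and is stored once computed.

We next construct an approximate subgradient at a point $y_0$ with $|y_0|\le1$. Fix an orthonormal basis $(b_i)$ and put

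$$\Psi(y)=\widehat G(y)-|y-y_0|^2/(2\tau).$$

Starting at $y_0$, move from $y$ to a neighbor $y\pm\beta b_i$ as long as this increases $\Psi$ by more than $\beta^2/\tau$. The inequality $\Psi(y)\ge\Psi(y_0)$ forces $|y-y_0|\le3\tau$. Also $\Psi(y)\le\Psi(y_0)+\tau$, so there are at most $\tau^2/\beta^2$ moves.

Let $y$ be the last point, put $a=(y-y_0)/\tau$, and take $g\in\partial G(y)$. Then

$$\pm\beta\langle g,b_i\rangle\le G(y\pm\beta b_i)-G(y)\le\pm\beta\langle a,b_i\rangle+2\beta^2/\tau.$$

Thus $|g-a|\le\tau$ and $|a|\le2$. The subgradient inequality at $y$ now gives

$$G(x)\ge G(y_0)+\langle a,x-y_0\rangle-8\tau\qquad(|x|\le1).\tag{3.1}$$

On each set $Y=\{y:|y|\le1,\ \pm\langle y,b_i\rangle\ge1/d\}$, start anywhere and perform $R^2$ steps $y_{l+1}=P_Y(y_l-\tau a_l)$. Here $P_Y$ is the metric projection and $a_l$ is the vector just constructed for $y_l$. This completes the procedure.

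Suppose $Rx\in Z_0$ with $|x|=1$. Then $G(x)\le\tau$, and $x$ lies in one of the sets $Y$. For that set, summing

$$|y_{l+1}-x|^2\le|y_l-x|^2-2\tau\langle a_l,y_l-x\rangle+4\tau^2$$

gives an index $l$ with $\langle a_l,y_l-x\rangle\le4\tau$. By (3.1), $\widehat G(y_l)\le14\tau$, so $s_j(y_l)\le14\tau$ for some $j$. The accepted point $y_l/s_j(y_l)$ has norm at least $R/(14d)$. ∎

Membership tests need an interior ball, which a fixed point set usually lacks. In the next theorem, the cover supplies the missing directions.

**Theorem 3.3.** *Let $E$ be a $d$-dimensional $(q,\kappa)$-convex space with an $(m,\theta)$-cover. Let $f:E\to\mathbb R$ be a known convex $1$-Lipschitz function with $f(x)\ge\|x\|-1$. Suppose that a nonexpansive $T:E\to E$ has a fixed point $w$ with $f(w)\le0$. For $0<\varepsilon<1$, a point $x$ with $\|x-Tx\|\le\varepsilon$ and $f(x)\le\varepsilon$ can be found with*

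$$m\cdot\mathrm{poly}\big(d,q,\log(2/(\kappa\theta\varepsilon))\big)$$

*evaluations of $T$.*

*Proof.* Note that $\|w\|\le1$. By John's theorem, there is a Euclidean norm with $|x|\le\|x\|\le d|x|$. The argument has seven steps.

*Step 1. We choose the parameters.*

For a positive integer $N$, put

$$R=140dN,\quad K=112d^2R^3,\quad\Gamma=\frac{240d^2NRK}\theta,\quad\zeta=\frac\varepsilon{2RNK},\quad\eta=\frac{\zeta}{\Gamma^{d+1}}.$$

Then $\log(1/\eta)=O(d\log(2dN/(\theta\varepsilon)))$. We can therefore fix $N=O(d^2\log(2d/(\theta\varepsilon)))$ with

$$2^N\eta^{2d}>(1+100N)^d.\tag{3.2}$$

Take $\Theta$ from Lemma 3.1 and put $\Lambda=(16\Theta)^{NK}$. The numbers $N$, $R$, $K$, and $\log\Lambda$ are polynomially bounded in the parameters of the theorem.

*Step 2. It suffices to construct a procedure, called a phase, with the following specification.*

A phase receives $\gamma\in[\varepsilon,3]$, $t\in(0,1/\Lambda]$, and a point $v_0$ with $\rho(v_0)\le t$ and $f(v_0)\le\gamma$. It returns $v$ with

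$$\rho(v)\le\Lambda t,\qquad f(v)\le\Big(1-\frac1{2R}\Big)\gamma.\tag{3.3}$$

It uses $T$ only to compute $m\cdot\mathrm{poly}(d,N)$ values $J_sx$, with $\|x\|\le6$ and $t\le s\le1$, each to accuracy $t$.

To see that this suffices, put $M=\lceil2R\ln(3/\varepsilon)\rceil$ and $t_*=\varepsilon\Lambda^{-M}$. A point within $t_*/4$ of $J_{t_*/4}0$ is a valid input for $t=t_*$ and $\gamma=3$. After at most $M$ phases, both bounds in (3.3) are at most $\varepsilon$. Every resolvent value involved has norm at most $8$, so by Lemma 2.3 it costs $O(d^2\log(2/t_*))$ evaluations.

*Step 3. We divide a phase into at most $N$ rounds.*

For $0\le k\le NK$, define

$$t_k=(16\Theta)^kt,\qquad F_k=\{x:\rho(x)\le t_k,\ f(x)\le\gamma+k\zeta\},\qquad C_k=\operatorname{conv}F_k.$$

These sets increase with $k$, contain $w$ and $v_0$, and lie in the ball of radius $5$. By convexity, $f\le\gamma+k\zeta$ on $C_k$.

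For $k<NK$ and $\|x\|\le6$, let $Q_kx$ be the computed value of $J_{\Theta t_k}x$. Its error is at most $t\le\eta$. By (2.2) and Lemma 3.1,

$$\rho(Q_kx)\le14\Theta t_k+2t\le t_{k+1},\qquad\|Q_kx-c\|\le\|x-c\|+2\eta\quad(c\in C_k).\tag{3.4}$$

In particular, the value $f(Q_kx)$ decides whether $Q_kx\in F_{k+1}$.

Round $n=0,1,\dots$ starts with points $v_0,\dots,v_n\in F_{nK}$. Put $u_i=v_i-v_0$, and define the positive definite operator

$$\Sigma=\eta^2I+\sum_{i=1}^n\langle u_i,\cdot\rangle u_i.$$

Call $x$ *old* if $|\Sigma^{-1/2}(x-v_0)|\le1$. Every point of $P=\operatorname{conv}\{v_0,\dots,v_n\}$ is old.

The round performs the searches of Steps 5 and 6, which compute values $Q_jx$ with $nK\le j<(n+1)K$. As soon as such a value lies in $F_{j+1}$ and is not old, we name it $v_{n+1}$ and start the next round. This more than doubles $\det\Sigma$.

Initially $\det\Sigma=\eta^{2d}$, and always $\det\Sigma\le(1+100n)^d$. By (3.2), some round $n<N$ completes both searches without interruption. We call it the *last round*.

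*Step 4. We introduce coordinates for a round.*

Write $k=nK$. Choose $h\in\{\eta,\eta\Gamma,\dots,\eta\Gamma^d\}$ such that $\Sigma^{1/2}$ has no eigenvalue in $(h,\Gamma h)$. Let $L$ be spanned by its eigenvectors with eigenvalue at least $\Gamma h$. Let $\pi$ be the orthogonal projection onto $L$, and let $\pi^\perp=I-\pi$. Put

$$z=v_0+\frac1{2N}\sum_{i=1}^nu_i,\qquad W=\frac1{4N}\Sigma^{1/2}\big|_L,\qquad[x]=W^{-1}\pi(x-z).$$

The Euclidean operator norm of $W^{-1}$ is at most $4N/(\Gamma h)$. Since $z\in P$ is old,

$$|[x]|\le8N\quad\text{and}\quad|\pi^\perp(x-z)|\le2h\qquad\text{for every old }x.\tag{3.5}$$

Furthermore,

$$z+Wy\in P\qquad(y\in L,\ |y|\le1).\tag{3.6}$$

Indeed, $Wy=\sum_ia_iu_i$ with $a_i=\langle u_i,(\Sigma-\eta^2I)^{-1}Wy\rangle$, where the inverse is taken on $L$. On $L$ we have $\Sigma-\eta^2I\ge\Sigma/4$, so

$$\sum_ia_i^2=\langle(\Sigma-\eta^2I)^{-1}Wy,Wy\rangle\le(2N)^{-2}.$$

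The coefficients $a_i+1/(2N)$ thus lie in $[0,1/N]$, which proves (3.6).

Finally, set $r=5dh/\theta$ and $b=4Rr$. Step 1 gives

$$\frac{4Nr}{\Gamma h}\le\frac12,\qquad\frac{12Ndb}{\Gamma h}=\frac1K,\qquad2\eta\le2h\le b,\qquad3db\le\Gamma h\le\zeta.\tag{3.7}$$

*Step 5. The first search computes $Q_k(z+re)$ for every point $e$ of the cover. We show that in the last round*

$$x\in C_k,\ \ |[x]|\le1\quad\Longrightarrow\quad|\pi^\perp(x-z)|\le4r.\tag{3.8}$$

Suppose that $x$ violates (3.8). Measure distances to $L$ in the norm $\|\cdot\|$. Then $\delta=\operatorname{dist}(x-z,L)>4r$. Put $\mu=r/\delta<1/4$, let $l\in L$ be nearest to $\mu(x-z)$, and set $u=\mu(x-z)-l$. Then

$$\|u\|=\operatorname{dist}(u,L)=r.$$

Since $l=\mu\pi(x-z)-\pi u$, (3.7) gives $|W^{-1}l|\le3/4\le1-\mu$. By (3.6),

$$z+u=\mu x+(1-\mu)\Big(z-\frac l{1-\mu}\Big)\in C_k.$$

Some point $e$ of the cover satisfies $\|re-u\|\le(1-\theta)r$. For $v=Q_k(z+re)$, (3.4) yields

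$$\|v-(z+u)\|\le(1-\theta)r+2\eta\le r\le\zeta.$$

Hence $v\in F_{k+1}$. Moreover,

$$d\,|\pi^\perp(v-z)|\ge\operatorname{dist}(v-z,L)\ge\theta r-2\eta\ge3dh.$$

By (3.5), $v$ is not old. The round would have been interrupted, a contradiction.

*Step 6. We describe the second search and show that in the last round $|[w]|\le R$.*

If $L=\{0\}$, the search is empty and the claim is trivial. Otherwise, define

$$Z_j=\{[x]:x\in C_{k+j},\ |\pi^\perp(x-z)|\le b\},\qquad0\le j\le K.$$

These sets are convex and nested, and by (3.6) they contain the unit ball of $L$.

The second search runs Lemma 3.2 with the following test. Given $(j,y)$, put $x=z+Wy$, and reject if $\|x\|>6$. Otherwise compute $v=Q_{k+j}x$, and accept exactly when

$$v\in F_{k+j+1}\qquad\text{and}\qquad\|v-x\|\le3db.$$

If $y\in Z_j$, then $\|x-c\|\le db$ for some $c\in C_{k+j}$. Thus $\|x\|\le6$, and (3.4) gives $\|v-c\|\le2db\le\zeta$. So the test accepts.

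Conversely, suppose that the test accepts and the round is not interrupted. Then $v$ is old, so $[v]\in Z_{j+1}$ by (3.5). From (3.7) and (3.5),

$$|y-[v]|\le1/K,\qquad|y|\le8N+1.$$

Hence all answers given before an interruption satisfy the hypotheses of Lemma 3.2, and the search makes $\mathrm{poly}(d,N)$ tests.

Now assume that $|[w]|>R$ in the last round. Applying (3.8) to $z+(w-z)/|[w]|$, we see that the point

$$x=z+R(w-z)/|[w]|\in C_k$$

satisfies $|\pi^\perp(x-z)|\le4Rr=b$. Thus $[x]\in Z_0$ and $|[x]|=R$. By Lemma 3.2, some accepted $y$ has $|y|\ge R/(14d)=10N$, a contradiction.

*Step 7. We finish the phase.*

In the last round, $x=z+(w-z)/R$ belongs to $C_k$ and satisfies $|[x]|\le1$. By (3.6) and (3.8), it is within $4dr$ of $z+W[x]\in P$. Since $f$ is convex and $f(w)\le0$,

$$\min_Pf\le f(x)+4dr\le(1-1/R)\gamma+k\zeta+4dr.$$

Choose a minimizer $c$ of the known function $f$ on the known polytope $P$, and return $v=Q_kc$. By (3.4) and (3.7), $\rho(v)\le t_{k+1}\le\Lambda t$ and

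$$f(v)\le(1-1/R)\gamma+(k+1)\zeta\le(1-1/R)\gamma+\frac\varepsilon{2R}.$$

As $\varepsilon\le\gamma$, this proves (3.3). ∎

We now apply Theorem 3.3 in a product space.

**Theorem 3.4.** *Let $E_1,E_2$ be $(q,\kappa)$-convex spaces of dimension at most $d$, each with an $(m,\theta)$-cover. Let $\|A\|\le1$, let all $U_i,T_j$ be nonexpansive, and suppose that (1.1) has a solution in the unit ball. Then an $(n,\varepsilon)$-solution $x$ can be found with*

$$nm\cdot\mathrm{poly}\big(d,q,\log(2n/(\kappa\theta\varepsilon))\big)$$

*evaluations. Given a known convex $1$-Lipschitz function $g$ on $E_1$, one can also ensure $g(x)\le g^*+\varepsilon$, where $g^*$ is the minimum of $g$ over the solutions in the unit ball.*

*Proof.* The $\ell^q$-sum $E$ of $E_1$ and $E_2$ is $(q,\kappa)$-convex. It also has a $(2m,\theta/(4q))$-cover. Indeed, let $(u_1,u_2)$ be a unit vector, and suppose that $a=\|u_1\|$ satisfies $a^q\ge1/2$. Choose $e$ in the cover of $E_1$ with $\|u_1/a-e\|\le1-\theta$. Then $\|u_1-e/2\|\le a-\theta/2$, and so

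$$\|(u_1,u_2)-(e/2,0)\|^q\le1-\theta/4.$$

The other case is symmetric.

Multiply the norm of $E$ by $1/2$, which preserves both properties. Let $\bar U,\bar T$ be the averages of the first $n$ operators of each family. Apply Theorem 3.3 to the nonexpansive operator $(x,y)\mapsto(\bar Ux,\bar Ty)$ and the function

$$f(x,y)=\max\Big\{\|(x,y)\|-1,\ \frac{\|x\|-1}2,\ \frac{\|Ax-y\|}4\Big\},$$

with accuracy $\varepsilon'=(\kappa\varepsilon/13)^q/(10n)$. Its hypotheses hold with $w=(x^*,Ax^*)$, where $x^*$ is a solution in the unit ball. The output satisfies

$$\|x\|\le1+2\varepsilon',\qquad\|x-\bar Ux\|\le2\varepsilon',\qquad\|Ax-\bar TAx\|\le10\varepsilon'.$$

By Lemma 2.4, $x$ is an $(n,\varepsilon)$-solution.

For the last assertion, include the term $(g(x)-c)/2$ in the maximum defining $f$. Stop each run when its evaluation budget is exhausted, and check its output, if any, with one more evaluation of the product operator. The run succeeds whenever $c\ge g^*$, so a failure certifies $c<g^*$. Bisection on $c\in[g(0)-1,g(0)+1]$ finds a successful run with $c\le g^*+\varepsilon/2$ in $O(\log(2/\varepsilon))$ trials. Its output has $g(x)\le c+2\varepsilon'\le g^*+\varepsilon$. ∎

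The factor $m$ cannot be removed.

**Theorem 3.5.** *Let $E_1$ be any $d$-dimensional normed space, let $E_2=\mathbb R$, and let $0<\varepsilon<1/(2d)$. Suppose that a method finds an $\varepsilon$-solution with at most $N$ evaluations for every problem (1.2) with $U,T$ nonexpansive, $\|A\|\le1$, and a solution in the unit ball. Then*

$$N\ge\frac{\operatorname{Ill}(E_1)}{2d}-1.$$

*Proof.* By Auerbach's lemma, there is a set of $2d$ functionals $\varphi$ of norm one such that every unit vector $u$ satisfies $\varphi(u)\ge1/d$ for one of them. For each $\varphi$, take $A=\varphi$, and let $T$ be the projection onto $[1/d,\infty)$. Run the method for at most $N$ evaluations, answering $0$ to every query of $U$. Let $D_\varphi$ consist of these query points and the output, if there is one.

Suppose that a unit vector $u$ with $\varphi(u)\ge1/d$ has distance at least one from $D_\varphi$. The operator

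$$Ux=\max\{0,\,1-\|x-u\|\}\,u$$

is nonexpansive, fixes $u$, and vanishes on $D_\varphi$. It defines an admissible problem that produces the same run. The output $x$ therefore exists and satisfies

$$\varepsilon\ge\|x-Ux\|=\|x\|\ge\varphi(x)\ge1/d-\varepsilon,$$

a contradiction. Hence the open unit balls centered at the points of $\bigcup_\varphi D_\varphi$ cover the unit sphere, and $2d(N+1)\ge\operatorname{Ill}(E_1)$. ∎

**Corollary 3.6.** *Fix $p_1,p_2\in(1,\infty)$, and let $E_i=\ell^{p_i}_{d_i}$ with $d_i\le d$. For nonexpansive operators, $\|A\|\le1$, and a solution in the unit ball, an $(n,\varepsilon)$-solution of (1.1) can be found with*

$$C(p_1,p_2)\,n\cdot\mathrm{poly}(d,\log(2n/\varepsilon))$$

*evaluations. In contrast, if $E_1$ is $\ell^1_2$ or $\ell^\infty_2$, $E_2=\mathbb R$, and $\varepsilon\le1/3$, then (1.2) requires at least $1/(3\varepsilon)-1$ evaluations in the worst case.*

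*Proof.* A unit vector $u\in\ell^p_d$ has a coordinate with $|u_i|^p\ge1/d$. Moving that coordinate toward zero by $1/d$ lowers $\|u\|^p$ by at least $1/d^2$. The signed coordinate vectors divided by $d$ therefore form a $(2d,1/(pd^2))$-cover. Lemma 2.1 and Theorem 3.4 give the first assertion.

For the second, it suffices to treat $\ell^\infty_2$, which is isometric to $\ell^1_2$. Let $Ax=x_2$, and let $T$ be the projection onto $[3\varepsilon,\infty)$. For $a\in[-1,1]$, define the nonexpansive operator

$$U(x_1,x_2)=\big(x_1,\ \max\{0,3\varepsilon-|x_1-a|\}\big).$$

The point $(a,3\varepsilon)$ is a solution, and every $\varepsilon$-solution has $|x_1-a|<3\varepsilon$. Answer each query of $U$ by $(x_1,0)$. As in Theorem 3.5, the intervals of radius $3\varepsilon$ about the first coordinates of the $N$ queries and the output must cover $[-1,1]$. Thus $6\varepsilon(N+1)\ge2$. ∎

Uniform convexity alone does not make the two problems polynomially equivalent. The following norms are modeled on Naszódi's spiky ball [14].

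**Corollary 3.7.** *There is $c>0$ such that, for all large $d$, some $(2,1/\sqrt5)$-convex norm on $\mathbb R^d$ has the following properties, for nonexpansive operators and a solution in the unit ball:*

(i) *the common fixed point problem for $n$ operators can be solved to accuracy $\varepsilon$ with $O(nd^2\log(2n/\varepsilon))$ evaluations;*

(ii) *problem (1.2) with $E_2=\mathbb R$ and $\varepsilon<1/(2d)$ requires at least $e^{cd}$ evaluations in the worst case.*

*Proof.* A standard random choice gives exponentially many Euclidean unit vectors $u_1,\dots,u_M$ with $|\langle u_i,u_j\rangle|\le1/10$ for $i\ne j$. Let $G$ be the gauge of the convex hull of the points $\pm u_j$ and the Euclidean ball of radius $1/2$. Put

$$\|x\|^2=\tfrac12\big(G(x)^2+|x|^2\big).$$

Then $|x|\le G(x)\le2|x|$ and $\|u_j\|=1$. The parallelogram law shows that this norm is $(2,1/\sqrt5)$-convex, so (i) follows from (2.3).

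For a Euclidean unit vector $e\perp u_j$, the functional $\langle u_j+0.9e,\cdot\rangle$ is at most $1$ on the convex hull above. Writing $y=au_j+y'$ with $y'\perp u_j$, we obtain $G(u_j-y)\ge1-a+0.9|y'|$. Hence

$$\|u_j-y\|\ge\tfrac12\big(G(u_j-y)+|u_j-y|\big)\ge1-a+0.45|y'|.$$

So $\|u_j-y\|<1$ implies $\langle y,u_j\rangle>0.4|y|$. If this holds for $k$ indices, summing over them gives $0.4k\le(k+k^2/10)^{1/2}$, whence $k\le16$. The illumination number is therefore at least $M/16$, and Theorem 3.5 gives (ii). ∎

**Remark 3.8.** In Theorem 3.4, take $g=\|\cdot\|$ and $\varepsilon=2^{-n}$, and call the output $x_n$. Every cluster point of $\{x_n\}$ solves (1.1) and has minimal norm. By strict convexity there is only one such point, so $\{x_n\}$ converges to it. In this finite-dimensional setting, the conditions (R) and (Z) used in [3] are not needed.
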